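# One Transition per Episode: A Short Proof of the OG-MARL Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimistic model-based reinforcement learning explores by favoring policies whose outcomes are uncertain. For the multi-agent algorithm OG-MARL, Wendl states a high-probability cooperative regret bound of $\mathcal O(N\Gamma_{H\log H}^{3/2}\sqrt H)$, with $N$ agents, $H$ episodes and maximum information gain $\Gamma$. We give a short, self-contained proof that inspects one transition per episode, selected at a geometric random time. The Gram determinant of the selected inputs controls a single supermartingale, which accounts at once for discounting, delayed model updates and concentration. The only other ingredient is a fixed-point inequality for occupancy measures. The proof covers planning with hallucinated dynamics and with intrinsic rewards, and gives explicit constants for all $H$ simultaneously.**

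***Index Terms*—Multi-Agent RL, Optimism, Gaussian Processes, Regret**

## I. Introduction

Agents that learn online must find good policies within few episodes. For continuous systems, optimism with a calibrated Gaussian process (GP) model gives regret guarantees for one agent [3, 9, 13] and for several [11]. OG-MARL [14] distributes the model through gossip, and its main result is the cooperative regret bound [14, Theorem 2]. Its proof imports a confidence lemma [11], a self-bounding simulation lemma [9], and a discounted bound on accumulated variances from an earlier version of [13]. The closest earlier result is [13, Theorem 5.5], which has the same rate for one agent. A recent finite-horizon treatment is [8]. These analyses compare returns through a simulation lemma and then account for the uncertainty along entire trajectories. In this work, we:

- Control the accumulated uncertainty with one transition per episode and one supermartingale.
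- Prove the regret bound for both planning rules of [14], using none of the three imported results. The only non-elementary tool is Ville's inequality.
- Show in an optional appendix that the exponent $3/2$ can be lowered.

## II. Problem Statement

### A. Markov Game and Cooperative Objective

Write $x=(s,a^1,\dots,a^N)$ for a state $s\in\mathbb R^d$ and a joint action. Each episode starts from a fixed initial distribution and follows

$$s_{t+1}=f(x_t)+\omega_t,\qquad \omega_t\sim\mathcal N(0,\sigma^2I)\ \text{i.i.d.}\tag{1}$$

Agent $i$ has reward $r^i(x)\in[0,R_{\max}]$. The agents choose from a class $\Pi$ of stationary joint policies. All functions and selections are measurable, and maxima over $\Pi$ are attained.

Fix $\gamma\in(0,1)$. The *occupancy measure* of a policy $\pi$, with dynamics $g$ in place of $f$, is the probability measure

$$\rho_g^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(x_t).\tag{2}$$

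We write $\rho[\phi]=\int\phi\,d\rho$. The discounted returns and the cooperative regret are

$$J^i(\pi)=\frac{\rho_f^\pi[r^i]}{1-\gamma},\qquad J=\sum_{i=1}^NJ^i,\qquad R(H)=\sum_{h=1}^H\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi_h)\Big).$$

Episode $h$ executes $\pi_h$ for a prescribed number $T_h=\mathcal O(\log(h+1))$ of steps, with $\gamma^{T_h}\le1/h$. Logarithmic lengths, as in [13], are implicit in the index $H\log H$ of [14].

We do not need the Lipschitz and compactness assumptions of [14]. If states are kept in a compact set by a fixed projection applied after (1), Section IV holds unchanged, since a projection cannot increase total variation.

### B. Posterior Variance and Information Gain

Let $k\not\equiv0$ be a kernel with $k(x,x)\le\kappa$. For a list of inputs $D=(z_1,\dots,z_n)$, let $K_D$ be its Gram matrix and $k_D(x)=(k(z_j,x))_j$. The GP posterior variance is

$$\begin{aligned}v(x\mid D)&=k(x,x)-k_D(x)^\top(K_D+\sigma^2I)^{-1}k_D(x)\\&=\min_{w\in\mathbb R^n}\Big\{\big\|k(\cdot,x)-\textstyle\sum_jw_jk(\cdot,z_j)\big\|_k^2+\sigma^2\|w\|^2\Big\}.\end{aligned}\tag{3}$$

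Hence $0\le v\le\kappa$, and adding data cannot increase $v$.

The maximum information gain $\Gamma_n$ [12] is the supremum of $\frac12\log\det(I+\sigma^{-2}K_D)$ over lists of at most $n$ inputs, with repetitions allowed. Successive Schur complements give

$$\prod_{j=1}^n\big(1+\sigma^{-2}v(z_j\mid z_1,\dots,z_{j-1})\big)=\det(I+\sigma^{-2}K_D)\le e^{2\Gamma_n}.\tag{4}$$

### C. Optimistic Planning with the Consensus Model

A transition from $x$ adds a finite list $\mathcal I(x)$ of inputs to the pooled data. This is either $x$ itself or its $N$ zero-padded versions $x^i=(s,0,\dots,a^i,\dots,0)$. Let $D_h$ contain the inputs pooled before episode $h$. From the past data, the agents form a consensus model with mean $\mu_h$ and coordinatewise uncertainty $\sigma_h$. Put $u_h(x)=\|\sigma_h(x)\|$ and fix $\delta\in(0,1)$.

**Assumption 1** (Calibrated Model)**.** *For a nondecreasing sequence $\beta_h$, with probability at least $1-\delta/2$,*

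$$f\in\mathcal F_h:=\{g:\ |g-\mu_h|\le\beta_h\sigma_h\text{ at every input, in every coordinate}\}\quad\text{for all }h.$$

This is the hypothesis [14, Definition 1], taken at level $\delta/2$. The usual GP width satisfies $\beta_H=\mathcal O(\Gamma_{H\log H}^{1/2})$, as derived in Appendix A.

**Assumption 2** (Posterior Uncertainty)**.** *There is a constant $c$ such that, for all $h$ and $x$,*

$$u_h(x)^2\le c\max_{z\in\mathcal I(x)}v(z\mid D_h).$$

In particular, $u_h\le\sqrt{c\kappa}$. The step [14, eq. (71)] treats $\sigma_h$ as the GP standard deviation given the visited inputs. That is the special case $\mathcal I(x)=(x)$, $c=d$. Section VI shows that some such condition is necessary.

The agents play $\pi_h\in\arg\max_{\pi\in\Pi}\sum_iU_h^i(\pi)$. The theorem in [14] refers to two indices $U_h^i$, based on hallucinated dynamics and on intrinsic rewards:

$$(1-\gamma)\,U_h^i(\pi)=\sup_{g\in\mathcal F_h}\rho_g^\pi[r^i],\tag{5}$$

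$$(1-\gamma)\,U_h^i(\pi)=\rho_{\mu_h}^\pi[r^i+\lambda_hu_h],\qquad\lambda_h=\frac{\gamma R_{\max}(1+\sqrt d)\beta_h}{(1-\gamma)\sigma}.\tag{6}$$

They can select different policies, so we treat both.

## III. The Distributed World-Model

We check Assumption 2 for the sparse model. Let $Z$ be the shared inducing points, with $K_Z$ invertible. Agent $i$ forms

$$A^i=\sum k_Z(z)k_Z(z)^\top,\qquad b^i=\sum k_Z(z)y^\top,$$

summing over its past input–target pairs $(z,y)$. The pooled posterior depends on the data only through $\sum_iA^i$ and $\sum_ib^i$. An irreducible, aperiodic, doubly stochastic gossip matrix satisfies $W^K\to\frac1N\mathbf 1\mathbf 1^\top$ as $K\to\infty$ [2]. Thus $N$ times each agent's gossip iterate converges to these sums. This is the argument of [14, Theorem 1], and as there we use the converged model.

The posterior matrix of [14, eq. (11)], applied to the pooled data, gives the variance

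$$\tilde v_h(x)=k_Z(x)^\top\Big(K_Z+\sigma^{-2}\sum_iA^i\Big)^{-1}k_Z(x).$$

By the Woodbury identity, this is (3) for the kernel $q(x,x')=k_Z(x)^\top K_Z^{-1}k_Z(x')$. The features of $q$ are the orthogonal projections of $k(\cdot,x)$ onto $\mathrm{span}\{k(\cdot,z):z\in Z\}$. Projection cannot increase the norm in (3), so $\tilde v_h(x)\le v(x\mid D_h)$.

Assumption 2 therefore holds with $c=d$ for exact and sparse posteriors on joint inputs. For zero-padded data, it holds with $c=d$ if the joint uncertainty is the maximum or mean of the $N$ local standard deviations. Using their sum gives $c=dN^2$.

## IV. Regret Analysis

Let $\mathrm{TV}(\rho,\rho')=\sup_E|\rho(E)-\rho'(E)|$, so that

$$|\rho[\phi]-\rho'[\phi]|\le b\,\mathrm{TV}(\rho,\rho')\quad\text{whenever }0\le\phi\le b.\tag{7}$$

We also use *Ville's inequality*: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_nM_n\ge1/\alpha)\le\alpha$ for every $\alpha>0$.

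### A. Confidence Lemma

We first compare the occupancy measures of two plausible models.

**Lemma 1** (Occupancy Gap)**.** *For every policy $\pi$ and all $f,g\in\mathcal F_h$,*

$$R_{\max}\mathrm{TV}(\rho_f^\pi,\rho_g^\pi)\le\lambda_h\min\{\rho_f^\pi[u_h],\ \rho_g^\pi[u_h]\}.$$

*Proof.* Drop $\pi$ from the notation, and let $P_g$ be the transition kernel of $(x_t)$ under $g$. By (2), $\rho_g=(1-\gamma)\mathrm{Law}(x_0)+\gamma\rho_gP_g$, and likewise for $f$. Subtracting gives

$$\rho_f-\rho_g=\gamma\rho_f(P_f-P_g)+\gamma(\rho_f-\rho_g)P_g.$$

Two Gaussians with covariance $\sigma^2I$ and means at distance $\ell$ have total variation $\Pr(|\mathcal N(0,1)|\le\ell/(2\sigma))\le\ell/(2\sigma)$. Here $\ell=\|f(x)-g(x)\|\le2\beta_hu_h(x)$. Since $P_g$ does not increase total variation,

$$\mathrm{TV}(\rho_f,\rho_g)\le\frac{\gamma\beta_h}{\sigma}\rho_f[u_h]+\gamma\,\mathrm{TV}(\rho_f,\rho_g).$$

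Rearranging gives the first bound. Exchanging $f$ and $g$ gives the second. □

Set $L_h=\lambda_h$ for index (5), and $L_h=2\lambda_h+\lambda_h^2\sqrt{c\kappa}/R_{\max}$ for index (6).

**Lemma 2** (Confidence)**.** *If $f\in\mathcal F_h$ and Assumption 2 holds, then for all $\pi$ and $i$,*

$$0\le(1-\gamma)\big(U_h^i(\pi)-J^i(\pi)\big)\le L_h\,\rho_f^\pi[u_h].$$

*Proof.* For (5), taking $g=f$ gives the lower bound. The upper bound is (7) followed by Lemma 1.

For (6), write $\rho=\rho_f^\pi$, $\hat\rho=\rho_{\mu_h}^\pi$ and $\varepsilon=\mathrm{TV}(\rho,\hat\rho)$. Applying (7) to $r^i$ on the left and to $r^i+\lambda_hu_h$ on the right gives

$$\lambda_h\hat\rho[u_h]-R_{\max}\varepsilon\ \le\ \hat\rho[r^i+\lambda_hu_h]-\rho[r^i]\ \le\ \lambda_h\rho[u_h]+(R_{\max}+\lambda_h\sqrt{c\kappa})\,\varepsilon.$$

By Lemma 1, the left side is nonnegative and the right side is at most $L_h\rho[u_h]$. □

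### B. One Transition per Episode

It remains to sum the uncertainty under $\rho_h:=\rho_f^{\pi_h}$. By (2), this measure is the law of the state–action pair at a geometric time. We mark that one transition and ignore the rest of the episode. The marks exist only in the analysis.

**Lemma 3** (Accumulated Uncertainty)**.** *Under Assumption 2, for any adaptive choice of policies, with probability at least $1-\delta/2$ and for all $H\ge1$,*

$$\sum_{h=1}^H\rho_h[u_h^2]\le G_H:=c(\sigma^2+\kappa)\Big(2\Gamma_H+\log\frac{2eH}{\delta}\Big).$$

*Proof.* Draw times $\tau_h$ with $\Pr(\tau_h=t)=(1-\gamma)\gamma^t$ for $t\ge0$, independently of each other and of the learning process. Let $x_{h,t}$ be the state–action pair at step $t$ of episode $h$.

If $\tau_h<T_h$, mark an input $z_h\in\mathcal I(x_{h,\tau_h})$ that maximizes $v(\cdot\mid D_h)$, and set $V_h=v(z_h\mid D_h)$. Otherwise mark nothing and set $V_h=0$. Let $\mathbb E_h$ condition on all earlier episodes and their times $\tau_1,\dots,\tau_{h-1}$.

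The steps $t\ge T_h$ have weight $\gamma^{T_h}\le1/h$ in (2). Assumption 2 therefore gives

$$\rho_h[u_h^2]\le c\,\mathbb E_hV_h+c\kappa/h.\tag{8}$$

All earlier marks belong to $D_h$, so $v(z_h\mid D_h)$ is at most the variance of $z_h$ given those marks alone. Applying (4) to the marked inputs gives, on every sample path,

$$\prod_{h=1}^H(1+V_h/\sigma^2)\le e^{2\Gamma_H}.\tag{9}$$

Put $m_h=\mathbb E_hV_h/(\sigma^2+\kappa)$. Since $0\le V_h\le\kappa$,

$$\mathbb E_h\frac1{1+V_h/\sigma^2}=1-\mathbb E_h\frac{V_h}{\sigma^2+V_h}\le1-m_h\le e^{-m_h}.$$

Thus

$$M_H=\prod_{h=1}^H\frac{e^{m_h}}{1+V_h/\sigma^2}$$

is a nonnegative supermartingale with $M_0=1$. With probability at least $1-\delta/2$, it stays below $2/\delta$. On this event, (9) gives $\sum_{h\le H}m_h\le2\Gamma_H+\log(2/\delta)$ for every $H$. Now sum (8) and use $\sum_{h\le H}1/h\le\log(eH)$. □

### C. Regret Bound

**Theorem 1** (Cooperative Regret)**.** *Let Assumptions 1 and 2 hold, and let the agents plan with (5) or (6). With probability at least $1-\delta$, for all $H\ge1$,*

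$$R(H)\le\frac{NL_H}{1-\gamma}\sqrt{H\,G_H}.\tag{10}$$

*In particular, for the GP width $\beta_H=\mathcal O(\Gamma_{H\log H}^{1/2})$ and fixed $\gamma,\sigma,\kappa,c,d,R_{\max},\delta$,*

$$R(H)=\mathcal O\big(N\,\Gamma_{H\log H}^{3/2}\sqrt H\big).$$

*For index (5), the exponent $3/2$ can be replaced by $1$.*

*Proof.* Work on the intersection of the events in Assumption 1 and Lemma 3. Lemma 2 and the choice of $\pi_h$ give

$$\max_\pi J(\pi)\le\sum_iU_h^i(\pi_h)\le J(\pi_h)+\frac{NL_h}{1-\gamma}\rho_h[u_h].$$

Moreover, $L_h\le L_H$ for $h\le H$. By Cauchy–Schwarz,

$$\sum_{h\le H}\rho_h[u_h]\le\Big(H\sum_{h\le H}\rho_h[u_h^2]\Big)^{1/2}\le\sqrt{HG_H}.$$

This proves (10).

Repeating one input with $k(x,x)>0$ shows that $\Gamma_H\ge\frac12\log(1+Hk(x,x)/\sigma^2)$. Hence $G_H=\mathcal O(\Gamma_H)$. Finally, $L_H$ is $\mathcal O(\beta_H)$ for (5) and $\mathcal O(\beta_H+\beta_H^2)$ for (6). □

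## V. Comparison with Earlier Proofs

*a) Steps Removed:* The table lists the tasks in the route of [14] and their replacements.

| Task | Route of [14] | This proof |
|---|---|---|
| Compare models | Simulation lemma of [9], proved with a stopping-time martingale and a $\chi^2$ estimate | One fixed-point identity |
| Establish optimism | Lemma from [11] | One line of Lemma 2 |
| Sum variances | Discounted bound over whole episodes of growing length, from the work of Sukhija et al. [13] | Identity (4) for at most $H$ inputs |
| Pass from observed to expected variances | Not spelled out | Reciprocals of the factors in (9) |

The main saving, also relative to [13], is Lemma 3. The model is frozen during an episode, whereas (4) conditions on every preceding input. An analysis of whole trajectories must correct for this mismatch while carrying the discount weights. With one mark per episode there is no mismatch, and the weights become the distribution of the mark.

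*b) Ideas Reused:* Lemma 1 is known in substance. Fan and Ramadge [4] use the fixed-point property of occupancy measures to bound model error. Lemma 2 follows the optimism argument of [13], and a two-sided bound on finite-horizon returns appears in [8, Lemma 2]. Sampling at a geometric time is classical [10], as are exponential supermartingales. Fan and Ming [5] keep the input of largest variance from each episode in a finite-horizon Bayesian analysis. Our contribution is the combination in Lemma 3 and the short proof it yields.

## VI. Limitations

Like [14, Theorem 2], Theorem 1 assumes exact joint maximization, converged gossip and calibration. Appendix A verifies calibration for joint inputs. For zero-padded regression, calibration remains a hypothesis, as it is in [14]. The bound is useful only if $\Gamma_H$ grows slowly, which can fail on unbounded domains [6].

Assumption 2 cannot be dropped. Take $N=2$, $d=1$, $a^i\in[0,1]$ and

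$$f=0,\qquad r^i=1-a^1a^2,\qquad k(x,\tilde x)=a^1a^2\,\tilde a^1\tilde a^2.$$

Zero-padded inputs have zero features. A GP trained on them and queried directly at joint inputs keeps $\mu_h=0$ and $u_h=a^1a^2$ forever. It is calibrated, and $\Gamma_H=\mathcal O(\log H)$. Yet once $\lambda_h>1$, index (6) always selects $a^1=a^2=1$, so the regret is linear.

The variance formula printed in [14, eqs. (15)–(16)] does not depend on the data, and fails in the same way for large $\lambda_h$. The theorem must therefore be read with an uncertainty that shrinks at visited inputs, as its original proof does.

## VII. Conclusion

The OG-MARL regret bound follows from two facts about the state–action pair at a geometric time. Its law is stable under model error, which gives optimism and bounds each episode's regret. One sample from this law per episode suffices to bound the accumulated uncertainty with high probability.

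## Appendix

### A. The GP Confidence Width

Calibration is a hypothesis of the theorem. For completeness, we derive its usual width by the known self-normalized argument [1], specialized to Gaussian noise.

**Lemma 4** (GP Calibration)**.** *Suppose each coordinate of $f$ has RKHS norm at most $B$. The GP posterior on joint inputs satisfies Assumption 1 with*

$$\beta_h=B+\sqrt{2\Gamma_{n_h}+2\log(2d/\delta)},\qquad n_h=\sum_{j<h}T_j.$$

*Moreover, $\beta_H=\mathcal O(\Gamma_{H\log H}^{1/2})$.*

*Proof.* Fix a coordinate, still denoted $f$, and number all observed transitions consecutively. Let $\omega\in\mathbb R^n$ contain the first $n$ noise values in this coordinate. Define the operators $\Phi g=(g(x_j))_{j\le n}$ and $A=\sigma^2I+\Phi^*\Phi$ on the RKHS. The Gram matrix is $K_n=\Phi\Phi^*$.

Let $Q_n$ be the density of $\mathcal N(0,K_n+\sigma^2I)$ divided by that of $\mathcal N(0,\sigma^2I)$, evaluated at $\omega$. Given the past and $x_n$, the ratio $Q_n/Q_{n-1}$ is a probability density in $\omega_n$ divided by the true density of $\omega_n$. So $Q_n$ is a martingale with $Q_0=1$. Expanding the densities gives

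$$2\log Q_n=\sigma^{-2}\|\Phi^*\omega\|_{A^{-1}}^2-\log\det(I+\sigma^{-2}K_n).$$

By Ville's inequality, with probability at least $1-\delta/(2d)$ and for all $n$,

$$\|\Phi^*\omega\|_{A^{-1}}\le\sigma\sqrt{2\Gamma_n+2\log(2d/\delta)}.$$

The posterior mean and variance satisfy $\mu-f=A^{-1}(\Phi^*\omega-\sigma^2f)$ and $v(x)=\sigma^2\|k(\cdot,x)\|_{A^{-1}}^2$. Cauchy–Schwarz and $A\succeq\sigma^2I$ give

$$|\mu(x)-f(x)|\le\sqrt{v(x)}\,\big(\sigma^{-1}\|\Phi^*\omega\|_{A^{-1}}+B\big).$$

A union bound over coordinates proves calibration.

By (4) and monotonicity of $v$, we have $\Gamma_{m+n}\le\Gamma_m+\Gamma_n$. Since $n_H=\mathcal O(H\log H)$, it follows that $\Gamma_{n_H}=\mathcal O(\Gamma_{H\log H})$. □

The same proof covers the sparse posterior when the coordinates of $f$ lie in the span of the inducing features. One uses the kernel $q$, whose information gain is at most $\Gamma_n$ by (4) and Section III. For a model of state differences, apply the lemma to $f(x)-s$.

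### B. A Sharper Rate for Intrinsic Rewards

This part is not needed for Theorem 1. Sukhija et al. [13] observe that their finite-horizon bound for intrinsic rewards exceeds that of [9] by a factor $\sqrt\Gamma$. The same factor separates (6) from (5) above. Since Lemma 3 controls squared uncertainties, a standard Hellinger change of measure (see [7]) removes it from the leading term.

**Theorem 2** (Sharper Regret)**.** *Write $\Gamma=\Gamma_{H\log H}$ and let $\beta_H=\mathcal O(\sqrt\Gamma)$. On the event of Theorem 1, planning with (6) gives*

$$R(H)=\mathcal O\Big(N\big(\Gamma\sqrt H+\min\{\Gamma^{5/2},H\}\big)\Big).$$

*This is always $\mathcal O(N\Gamma^{5/4}\sqrt H)$. It is $\mathcal O(N\Gamma\sqrt H)$ whenever $\Gamma^{3/2}\sqrt H=\mathcal O(H)$.*

*Proof.* Use the notation of Lemma 2 with $\pi=\pi_h$. By (7) and Lemma 1,

$$(1-\gamma)\big(U_h^i(\pi_h)-J^i(\pi_h)\big)\le R_{\max}\varepsilon+\lambda_h\hat\rho[u_h]\le2\lambda_h\hat\rho[u_h].$$

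Let $p,\hat p$ be densities of $\rho,\hat\rho$ with respect to a common measure. We have $\hat p\le2p+2(\sqrt p-\sqrt{\hat p})^2$ and $\int(\sqrt p-\sqrt{\hat p})^2\le\mathrm{KL}(\rho\|\hat\rho)$. Therefore

$$\hat\rho[u_h]\le2\rho[u_h]+2\sqrt{c\kappa}\,\mathrm{KL}(\rho\|\hat\rho).$$

Convexity, data processing and the chain rule for relative entropy give

$$\mathrm{KL}(\rho\|\hat\rho)\le(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{j<t}\frac{\mathbb E\|f(x_j)-\mu_h(x_j)\|^2}{2\sigma^2}\le\frac{\gamma\beta_h^2\,\rho[u_h^2]}{2(1-\gamma)\sigma^2},$$

where the expectation is over a trajectory of $\pi_h$ under $f$. Summing as in Theorem 1 yields

$$R(H)\le\frac{4N\lambda_H}{1-\gamma}\left(\sqrt{HG_H}+\frac{\gamma\sqrt{c\kappa}\,\beta_H^2}{2(1-\gamma)\sigma^2}\,G_H\right)=\mathcal O\big(N(\Gamma\sqrt H+\Gamma^{5/2})\big).$$

Combining this with $R(H)\le NHR_{\max}/(1-\gamma)$ proves the first claim. The second follows from $\min\{\Gamma^{5/2},H\}\le\Gamma^{5/4}\sqrt H$. For the third, $\Gamma^{3/2}=\mathcal O(\sqrt H)$ implies $\Gamma^{5/2}=\mathcal O(\Gamma\sqrt H)$. □
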